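\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\BO}[1]{O\left(#1\right)}
\newcommand{\BT}[1]{\Theta\left(#1\right)}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simpler Proof of the Stencil Bound for Tensor Core Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(m,\ell)$-TCU model of Chowdhury, Silvestri and Vella describes a processor equipped with a circuit for small matrix products. Their stencil theorem states that $k\le n$ sweeps of a linear stencil on a $\sqrt n\times\sqrt n$ grid take $\BO{n\log_m k+\ell\log k}$ time. Its proof builds the weights of the $k$-fold stencil by a recursion of two-dimensional Fourier transforms.

We give a simpler, self-contained proof. A recurrence due to Euler yields each weight in constant time, with no transform and no tensor unit, and one batch of univariate products applies the weights to the grid. The bound improves to $\BO{(n+\ell)\log_m k}$. One further lemma covers the range $\sqrt n<k\le n$, which belongs to the original statement but is not reached by the original proof.
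\end{abstract}

\section{Introduction}
Tensor units were built for neural networks, but a fast circuit for matrix products is useful in many other computations. Chowdhury, Silvestri and Vella~\cite{CSV} (see also~\cite{CSV21}) made this precise with the $(m,\ell)$-TCU model, where $m$ is the size of the circuit and $\ell$ its latency, and analyzed a collection of algorithms in it. The result that they call the main result, and the only one that they develop through lemmas, concerns stencils~\cite[Theorem~8]{CSV}: for $k\le n$, a linear $(n,k)$-stencil can be computed in time
\begin{equation}\label{eq:old}
\BO{n\log_m k+\ell\log k}.
\end{equation}

Their proof has two parts. The first finds the weights of the $k$-fold stencil, which are the coefficients of the $k$th power of a bivariate polynomial $P$. It uses $\BT{\log k}$ levels of repeated squaring, each requiring two-dimensional Fourier transforms on the tensor unit. The second part surrounds each block of the grid with its eight neighbors, takes a two-dimensional circular convolution with a flipped and padded weight matrix, and crops the result. \emph{How much of this construction does the bound require?}

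The purpose of this paper is to replace both parts with more elementary ones.
\begin{enumerate}
\item \textbf{The weights take one loop.} Differentiating $W=P^k$ expresses each weight in terms of at most eight earlier ones. The recursion on $k$ disappears, together with its transforms and the term $\ell\log k$.
\item \textbf{The stencil is one batch of univariate products.} We cut the grid into disjoint blocks, multiply each by $W$, and add. Correctness is the distributive law.
\end{enumerate}

Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:model} recalls the model. In Section~\ref{sec:algos}, Lemmas~\ref{lem:mult}--\ref{lem:weights} give the entire proof for $k\le\sqrt n$, including the Fourier transform. No result of~\cite{CSV} is assumed.

The argument of~\cite{CSV} is confined to this range, up to a constant factor: it splits the grid into $k\times k$ blocks and spends $\BT{k^2\log_m k}$ time on the weights. To prove the theorem for every $k\le n$, as it is stated, we add Lemma~\ref{lem:line}, which supplies starting values for the same loop. This lemma is the longest step of the paper, and it is needed only where the earlier proof does not apply.

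\subsection{Previous results}
\paragraph{Stencil computations.}
The closest work is~\cite{CSV}, which contains the only earlier proof of~\eqref{eq:old} that we know. We keep three of its ideas: viewing the weights as a polynomial power, using blocks of side $k$, and batching Fourier transforms of radix about $\sqrt m$ into a tall matrix. In particular, Lemma~\ref{lem:mult} is their adaptation of the Cooley--Tukey algorithm~\cite{CT65}, and we prove it only to be self-contained.

Ahmad et al.~\cite{Ahmad21} compute periodic stencils by transforming the grid once and raising each eigenvalue to the $k$th power. This is short, but it does not give~\eqref{eq:old}. The scalar powers alone cost $\BT{n\log k}$ processor operations, so the factor $\log m$ is lost, and blocking does not recover it when $k=\BT{\sqrt n}$. Han et al.~\cite{Han25} implement Fourier-based stencils on actual tensor cores, and Gregory~\cite{Gregory26} treats one-dimensional stencils with moving boundaries.

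\paragraph{Polynomial arithmetic.}
All of our tools are classical. The recurrence for the coefficients of a power is usually named after J.~C.~P.~Miller and goes back to Euler; see~\cite[Section~4.7]{Knuth} and~\cite{Zeilberger95}, and~\cite{Nakos93} for several variables. Multiplying block by block is the overlap-add method~\cite{Stockham66}, and the passage from two variables to one is Kronecker substitution. Lemma~\ref{lem:line} follows the strategy that Bostan, Neiger and Yurkevich~\cite{BNY23} use for powers of polynomial matrices: find a differential equation of constant size, and move the origin if it is singular. The origin is moved back by the method of Aho, Steiglitz and Ullman~\cite{ASU75}. Our contribution is the use of these tools to simplify and complete the proof of~\eqref{eq:old}.

\section{Preliminaries}\label{sec:prelim}
Let $N=\sqrt n$, and call $\{0,\dots,N-1\}^2$ the \emph{grid}. The input of a \emph{linear $(n,k)$-stencil computation} is a real matrix $A$ on the grid and nine real numbers $w_{\alpha,\beta}$. Let $A_0$ be $A$ extended by zeros to $\mathbb Z^2$, and let
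\[
A_t[i,j]=\sum_{\alpha,\beta\in\{-1,0,1\}}w_{\alpha,\beta}\,A_{t-1}[i+\alpha,j+\beta]
\qquad\text{for }(i,j)\in\mathbb Z^2.
\]
The output is $A_k$ on the grid. This is the function computed in~\cite{CSV}, where a single weight matrix is applied at every cell of the zero-extended input. Resetting the outside cells after each sweep is a different problem, treated neither there nor here.

We identify a finitely supported array $X$ with the Laurent polynomial $\sum_{i,j} X[i,j]x^iy^j$. A sweep is then a multiplication by $P=\sum_{\alpha,\beta}w_{\alpha,\beta}x^{-\alpha}y^{-\beta}$, and therefore
\[
A_k=W\cdot A,\qquad\text{where } W=P^k .
\]
The entries of $W$ are the \emph{weights}; they vanish outside $[-k,k]^2$. We assume $P\neq0$, since otherwise the output is zero.

\section[The (m,l)-TCU model]{The $(m,\ell)$-TCU model}\label{sec:model}
An $(m,\ell)$-TCU~\cite{CSV} is a RAM with one additional instruction. For any $h\ge\sqrt m$, the instruction multiplies an $h\times\sqrt m$ matrix by a $\sqrt m\times\sqrt m$ matrix in time $\BO{h\sqrt m+\ell}$. Here $\sqrt m\ge2$ is an integer.

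\subsection{Discussion on the model}
We adopt the conventions on which the analysis of~\cite{CSV} rests. Arithmetic on numbers is exact and has unit cost, and roots of unity are available. A complex matrix product is simulated by four real ones. Since there are $n$ outputs to write, $\log_m k$ stands for $\max\{1,\log k/\log m\}$. Since the smallest call to the unit already involves $m$ entries, we take $n\ge m$; without this assumption our bounds hold with $n+m$ in place of $n$.

Unlike repeated squaring, our computation of the weights uses zero tests and divisions by values that depend on the input. These are ordinary RAM operations, and~\cite{CSV} uses such divisions for Gaussian elimination. As in that paper, rounding errors are outside the model.

\section{Algorithms}\label{sec:algos}

\subsection{Batch polynomial multiplication}
Let $\omega_M=e^{-2\pi\sqrt{-1}/M}$, and let $\hat f[u]=\sum_{j<M}f[j]\,\omega_M^{ju}$ be the Discrete Fourier Transform (DFT) of a vector of length $M$. If $M=\rho M'$, then expanding the exponent $(iM'+j)(u+\rho v)$ gives, for $0\le u<\rho$ and $0\le v<M'$,
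\begin{equation}\label{eq:ct}
\hat f[u+\rho v]=\sum_{j<M'}\omega_{M'}^{jv}\Bigl(\omega_M^{ju}\sum_{i<\rho}f[iM'+j]\,\omega_\rho^{iu}\Bigr).
\end{equation}
The inner sums use the same matrix $(\omega_\rho^{iu})_{i,u<\rho}$ for all $j$ and $f$, so one matrix product evaluates them for a whole batch of vectors.

\begin{lemma}\label{lem:mult}
The products of $J$ pairs of univariate polynomials of degree less than $D$ can be computed in time $\BO{(JD+m+\ell)\log_m D}$.
\end{lemma}
\begin{proof}
Let $M$ be the power of two in $[2D,4D)$. By evaluation and interpolation at the powers of $\omega_M$, the task reduces to one batch of DFTs of length $M$, one batch of inverse DFTs (the same computation with $\omega_M^{-1}$), and $\BO{JD}$ scalar operations.

Consider a batch of total length $H=\BO{JD}$. Let $s$ be the largest power of two not exceeding $\sqrt m$, so that $s\ge m^{1/4}$, and apply~\eqref{eq:ct} with $\rho=\min\{s,M\}$. Place $\lfloor\sqrt m/\rho\rfloor$ copies of $(\omega_\rho^{iu})$ on the diagonal of the right operand, place the same number of vectors $(f[iM'+j])_{i<\rho}$ in each row of the left operand, and pad with zeros. The left operand has $\BO{H+m}$ entries, so all the parentheses in~\eqref{eq:ct} are obtained in time $\BO{H+m+\ell}$. The outer sums form a single batch of DFTs of length $M/\rho$, again of total length $H$. The length reaches $1$ after $\lceil\log_s M\rceil=\BO{\log_m D}$ rounds.
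\end{proof}

\subsection{Stencil computations}
Let $r=\min\{k,N\}$, and let $V$ be the part of $W$ supported on $[-r,r]^2$. Two grid positions differ by less than $N$ in each coordinate, so $V\cdot A$ agrees with $W\cdot A$ on the grid. Cut $A$ into disjoint $r\times r$ blocks $B_{u,v}$, padding the last ones with zeros. Then
\begin{equation}\label{eq:blocks}
V\cdot A=\sum_{0\le u,v<\lceil N/r\rceil}x^{ru}y^{rv}\,(V\cdot B_{u,v}).
\end{equation}

\begin{lemma}\label{lem:apply}
Given $V$, the output of the stencil can be computed in time $\BO{(n+\ell)\log_m r}$.
\end{lemma}
\begin{proof}
Each product $(x^ry^rV)\cdot B_{u,v}$ is a polynomial of degree less than $3r$ in each variable. The substitution $x=z^{3r}$, $y=z$ thus keeps its monomials distinct, and turns it into a univariate product of degree less than $9r^2$. There are at most $4n/r^2$ such products, and Lemma~\ref{lem:mult} computes them within the stated time. The additions in~\eqref{eq:blocks} take $\BO n$ time.
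\end{proof}

It remains to find the weights. The function $\varphi(i,j)=(2k+1)i+j$ numbers the positions of $[-k,k]^2$ injectively, row by row. The derivation $\theta=(2k+1)x\partial_x+y\partial_y$ multiplies the entry at position $h$ by $\varphi(h)$. The chain rule applied to $W=P^k$ gives
\[
P\cdot\theta W=k\,W\cdot\theta P .
\]
Let $d$ range over the at most nine positions with $P[d]\ne0$, and let $d_0$ be the one with the smallest $\varphi$. Comparing the entries of the two sides at position $h+d_0$, we obtain
\begin{equation}\label{eq:euler}
P[d_0]\,\varphi(h-kd_0)\,W[h]=-\sum_{d\neq d_0}P[d]\,\varphi\bigl(h+d_0-(k+1)d\bigr)\,W[h+d_0-d].
\end{equation}
For $P=1+y$, this is the familiar identity $j\binom kj=(k+1-j)\binom k{j-1}$.

\begin{lemma}\label{lem:weights}
All the weights can be computed in time $\BO{k^2}$, without the tensor unit.
\end{lemma}
\begin{proof}
Visit the positions $h\in[-k,k]^2$ by increasing $\varphi$. At $h=kd_0$ we have $W[h]=P[d_0]^k$, by the minimality of $d_0$. At every other position the factor $P[d_0]\varphi(h-kd_0)$ is nonzero. Each position $h+d_0-d$ on the right of~\eqref{eq:euler} has a smaller $\varphi$ than $h$, so either it has been visited, or it lies outside the square and its weight is zero. Hence~\eqref{eq:euler} gives $W[h]$ in constant time.
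\end{proof}

Lemmas~\ref{lem:apply} and~\ref{lem:weights} already give time $\BO{(n+\ell)\log_m k}$ for $k\le\sqrt n$.

\subsection[Stencils with more sweeps]{Stencils with more than $\sqrt n$ sweeps}
For larger $k$ we cannot afford to write down all of $W$. We will run the same loop on the central square $[-N,N]^2$ only, starting from the rows and columns along its border. Any single row or column can be found by differentiating once more.

\begin{lemma}\label{lem:line}
Any one row or column of $W$ can be computed in time $\BO{(k+m+\ell)\log_m k}$.
\end{lemma}
\begin{proof}
By the symmetry between $x$ and $y$, it suffices to treat column $j$. Write $xP=ay^{-1}+b+cy$, where $a,b,c$ are polynomials in $x$ of degree at most $2$. The column lists the coefficients of $F(x)=[y^j](xP)^k$, a polynomial of degree at most $2k$. By the multinomial theorem, $F=\sum_{e\ge0}T_e$, where
\[
T_e=\frac{k!}{p!\,e!\,q!}\,a^pb^ec^q,\qquad p=\frac{k-e-j}2,\qquad q=\frac{k-e+j}2,
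\]
and $T_e=0$ unless $p$ and $q$ are nonnegative integers. Let $F_1=\sum_e eT_e$ and $F_2=\sum_e e^2T_e$.

\emph{A differential equation.} We have $T_e'=(\lambda+e\mu)T_e$ for
\[
\lambda=\frac{k-j}2\,\frac{a'}a+\frac{k+j}2\,\frac{c'}c,\qquad
\mu=\frac{b'}b-\frac12\Bigl(\frac{a'}a+\frac{c'}c\Bigr).
\]
If one of $a,b,c$ is the zero polynomial, we read its quotient as $0$; this is valid because its exponent is $0$ in every nonzero $T_e$. Summing over $e$,
\begin{equation}\label{eq:system}
F'=\lambda F+\mu F_1,\qquad F_1'=\lambda F_1+\mu F_2 .
\end{equation}
The definition of $T_e$ also gives $pq\,b^2T_e=(e+2)(e+1)\,ac\,T_{e+2}$ for all $e\ge0$. Since $4pq=(k-e)^2-j^2$, summing over $e$ yields
\begin{equation}\label{eq:close}
\Delta F_2=(2kb^2-4ac)F_1-(k^2-j^2)\,b^2F,\qquad\text{where }\Delta=b^2-4ac .
\end{equation}
If $\Delta\ne0$, we use~\eqref{eq:close} to eliminate $F_2$ from~\eqref{eq:system}. If $\Delta=0$, the term $\mu F_2$ vanishes: either $b=0$ and then $F_2=0$, or $b^2=4ac\neq0$ and then $\mu=0$. Let $\delta$ be the product of the nonzero polynomials among $a,b,c,\Delta$, so that $\deg\delta\le10$. In both cases the vector $S=(F,F_1)^T$ satisfies $\delta S'=GS$, where $G$ is a $2\times2$ matrix of polynomials of constant degree, computable in constant time.

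\emph{Solving it.} Choose $\xi\in\{0,\dots,10\}$ with $\delta(\xi)\ne0$. Let $\delta_t$, $G_t$, $S_t$ be the coefficients of $(x-\xi)^t$ in $\delta$, $G$, $S$, with $S_t=0$ for $t<0$. The sums defining $S_0=S(\xi)$ take $\BO k$ time, using tables of factorials and of the powers of $a(\xi),b(\xi),c(\xi)$. The differential equation reads
\[
\delta(\xi)\,(t+1)\,S_{t+1}=\sum_{u\ge0}G_uS_{t-u}-\sum_{u\ge1}\delta_u\,(t+1-u)\,S_{t+1-u},
\]
and gives each further $S_{t+1}$ in constant time. We thus obtain $F=\sum_{t\le 2k}\gamma_t(x-\xi)^t$ in $\BO k$ time. By the binomial theorem, $u!\,[x^u]F$ is the coefficient of $z^{2k-u}$ in
\[
\Bigl(\sum_{t=0}^{2k}t!\,\gamma_t\,z^{2k-t}\Bigr)\Bigl(\sum_{t=0}^{2k}\frac{(-\xi)^t}{t!}\,z^t\Bigr),
\]
and Lemma~\ref{lem:mult} computes this product within the stated time.
\end{proof}

We can now prove the bound over the whole range.

\begin{theorem}\label{thm:main}
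For every $1\le k\le n$, an $(m,\ell)$-TCU computes a linear $(n,k)$-stencil in time
\[
T(n,k)=\BO{(n+\ell)\log_m k}.
\]
In particular, time $\BO{n\log_m k+\ell\log k}$ suffices.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:apply}, we only need to find $V$. If $k\le N$, Lemma~\ref{lem:weights} does so in time $\BO{k^2}=\BO n$.

If $N<k\le n$, compute the rows and columns of $W$ with indices $\pm(N-1)$ and $\pm N$. These eight applications of Lemma~\ref{lem:line} take $\BO{(n+\ell)\log_m k}$ time. Then run the loop of Lemma~\ref{lem:weights} on $[-N+2,N-2]^2$. Each position on the right of~\eqref{eq:euler} differs from $h$ by at most $2$ in each coordinate, so it has been visited or lies on one of the eight lines. The loop therefore completes $V$ in $\BO n$ time.

The last claim follows from $\log_m k=\BO{\log k}$ for $k\ge2$. For $k=1$, a direct sweep takes $\BO n$ time.
\end{proof}

\section{Conclusion}
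We have shown that the stencil theorem of~\cite{CSV} needs no repeated squaring. For $k\le\sqrt n$, the processor lists the weights with recurrence~\eqref{eq:euler} and the tensor unit performs one batch of univariate products. The same algorithm handles all $k\le n$ once the recurrence is given its border values. Two questions remain:
\begin{itemize}
\item Recurrence~\eqref{eq:euler} divides by a coefficient of the stencil, which may be small. Can it be arranged to be accurate at the precision of existing accelerators?
\item Does the bound of Theorem~\ref{thm:main} hold for arbitrary coefficients $w_{\alpha,\beta}$ when the cells outside the grid are reset to zero after every sweep?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ahmad21}
Z.~Ahmad, R.~Chowdhury, R.~Das, P.~Ganapathi, A.~Gregory, and Y.~Zhu.
Fast stencil computations using fast Fourier transforms.
In \emph{Proc. SPAA}, 2021. arXiv:2105.06676.

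\bibitem{ASU75}
A.~V. Aho, K.~Steiglitz, and J.~D. Ullman.
Evaluating polynomials at fixed sets of points.
\emph{SIAM J. Comput.}, 4(4):533--539, 1975.

\bibitem{BNY23}
A.~Bostan, V.~Neiger, and S.~Yurkevich.
Beating binary powering for polynomial matrices.
In \emph{Proc. ISSAC}, 2023. arXiv:2302.04299.

\bibitem{CSV}
R.~Chowdhury, F.~Silvestri, and F.~Vella.
A computational model for tensor core units.
arXiv:1908.06649, 2019.

\bibitem{CSV21}
R.~Chowdhury, F.~Silvestri, and F.~Vella.
Algorithm design for tensor units.
In \emph{Proc. Euro-Par}, 2021.

\bibitem{CT65}
J.~W. Cooley and J.~W. Tukey.
An algorithm for the machine calculation of complex Fourier series.
\emph{Math. Comp.}, 19:297--301, 1965.

\bibitem{Gregory26}
A.~Gregory.
Fast stencil computations on a single arbitrarily moving interval.
arXiv:2609.14879, 2026.

\bibitem{Han25}
H.~Han, K.~Li, W.~Cui, D.~Bai, Y.~Zhang, L.~Yuan, Y.~Chen, Y.~Zhang, T.~Cao, and M.~Yang.
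FlashFFTStencil: Bridging fast Fourier transforms to memory-efficient stencil computations on tensor core units.
In \emph{Proc. PPoPP}, 2025.

\bibitem{Knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Vol.~2: Seminumerical Algorithms}.
Addison-Wesley, 3rd edition, 1997.

\bibitem{Nakos93}
G.~Nakos.
Expansions of powers of multivariate formal power series.
\emph{The Mathematica Journal}, 3(1):45--47, 1993.

\bibitem{Stockham66}
T.~G. Stockham, Jr.
High-speed convolution and correlation.
In \emph{Proc. AFIPS Spring Joint Computer Conference}, pages 229--233, 1966.

\bibitem{Zeilberger95}
D.~Zeilberger.
The J.C.P. Miller recurrence for exponentiating a polynomial, and its $q$-analog.
\emph{J. Difference Equ. Appl.}, 1(1):57--60, 1995.

\end{thebibliography}

\end{document}
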